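# Balanced Prompts Can Be Polynomially Too Long: Label Allocation in Multiclass In-Context Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Label imbalance is usually regarded as a defect of a prompt. We show that it can be necessary for sample efficiency, even when the classes are exchangeable and are queried equally often. We work in the spectral Gaussian mixture model of Yoon and Yun, with $K$ classes in dimension $d\ge 2K$. We first prove lower bounds on prompt length for every spectrum, every fixed label allocation and every classifier. We then consider flat spectra whose rank and mean squared center norm exceed a constant multiple of $\log K$. For these we determine, up to absolute constants, the lengths of the shortest successful prompt and of the shortest successful balanced prompt. The largest ratio between the two is $\Theta((K/\log K)^{1/3})$. In the extremal example, a prompt of optimal order contains a single example of all but $O(\log K)$ classes, and a two-layer linear transformer with explicit weights classifies every class from it. The one-layer model of Yoon and Yun loses the full factor on this example, whatever its attention matrix and allocation.

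## 1 Introduction

In-context learning lets a transformer classify a query from labeled examples in its prompt. Prompt length is limited, so one must decide how many examples each class receives. Equal shares are the natural choice, particularly because language models tend to favor labels that are frequent in the prompt [Gupta et al., 2023].

Yoon and Yun [2026] introduce a model in which this choice can be studied. The $K$ class centers in $\mathbb R^d$ are the rows of a randomly rotated matrix with a prescribed spectrum, and have mean squared norm $R^2$. Under conditions on the stable rank and signal strength, they prove that a trained one-layer linear transformer succeeds with $\tilde O(d/R^4)$ examples per class. They argue that this is nearly optimal, and their guarantee for rare classes weakens as the prompt becomes imbalanced.

We ask how far these conclusions can be improved when both the classifier and the allocation are free. Anisotropic centers share directions, so examples of one class carry information about the others. The cheapest way to obtain this information can be to concentrate the examples on a few classes.

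**Our Contributions.** All results assume that $d\ge2K$ and that $K$ is large.

- We prove lower bounds on prompt length for every spectrum and every classifier: one for arbitrary allocations and a stronger one for balanced allocations. A third bound shows that the rate of Yoon and Yun is optimal, up to logarithms, for their architecture (Theorem 3.1).
- We construct *landmark prompts*, in which a few classes have many examples, and a two-layer linear transformer that uses them. Its weights are explicit and depend on which classes are landmarks (Theorem 3.2).
- For flat spectra with rank and $R^2$ at least $C\log K$, we determine the optimal and the optimal balanced lengths up to constants. Their largest ratio has order $(K/\log K)^{1/3}$ (Theorem 3.3 and Corollary 3.4). We also determine the optimal length for non-flat spectra with strong signal and large enough effective rank.

### 1.1 Related Work

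**In-context classification.** Frei and Vardi [2025] and Magen and Vardi [2025] analyze trained linear attention on binary Gaussian mixtures. The latter exploit a subspace shared across pretraining tasks, whereas here the subspace is redrawn for every prompt. The closest work is Yoon and Yun [2026], whose data model and attention layers we adopt. Their lower bound rests on the signal-to-noise ratio of Giraud and Verzelen [2019], whose supervised calculation concerns two antipodal classes. Barnfield et al. [2026] and Kumano [2026] prove benefits of depth in other Gaussian in-context problems.

**Sharing information between classes.** Abramovich and Pensky [2019] observe that having many classes can help feature selection. Our upper bound for balanced prompts uses the standard Gram-matrix estimate of a singular subspace [Cai and Zhang, 2018]. Representing a point by its similarities to landmarks follows Balcan and Blum [2006]. Second-moment proofs that a low-rank signal cannot be recovered appear in Banks et al. [2018]. Our lower bound must also handle classes that are observed far above the recovery threshold.

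**Unequal sample sizes.** Cioba et al. [2022] give conditions under which equal allocation is optimal for homogeneous meta-learning tasks. Kong et al. [2020] combine data-rich and data-poor tasks in an algorithm for mixed linear regression. Work on heteroscedastic PCA shows that a few precise samples can be more useful for subspace estimation than many noisy ones [Hong et al., 2023]. We know of no earlier matching bounds over all allocations for this classification model, or of a polynomial information-theoretic gap between equal and optimal allocations in it.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $L=\log K$. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. Sets used as subscripts select submatrices. We write $a\pm b$ for a number in $[a-b,a+b]$.

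### 2.1 Data Generation

The following is Definition 2.1 of Yoon and Yun [2026], with the zero columns of the spectrum removed.

**Definition 2.1.** Fix a nonzero $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K\ge0$. Fix an *allocation* of positive integers $S_1,\dots,S_K$, whose *length* is $n=\sum_kS_k$.

1. The class centers $\mu_k$ are the rows of $M=U\Lambda V^\top$. Here $U$ is Haar on $\mathbb O(K)$, and $V$ consists of the first $K$ columns of an independent Haar matrix on $\mathbb O(d)$.
2. The prompt contains $S_k$ labeled examples $\mu_k+z$ of class $k$. Their average is $\bar x_k$.
3. The query is $x=\mu_{k^\star}+z$. All noise vectors $z$ are independent $\mathcal N(0,I_d)$.

Let $A=MM^\top$, and define

$$R^2=\frac{\|\Lambda\|_F^2}{K},\qquad D=\frac d{R^4},\qquad r=\frac{\|\Lambda\|_F^2}{\lambda_1^2},\qquad q=\frac{\|\Lambda\|_F^4}{\|\Lambda^2\|_F^2}.$$

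Thus $D$ is the per-class rate of Yoon and Yun, $r$ is the stable rank, and $q$ is the participation ratio. We have $r\le q\le K$, and the stable rank of $\Lambda^2$ is $r^2/q$. A spectrum is *flat* if its nonzero entries are equal. In that case both $r$ and $q$ equal its rank.

### 2.2 Classifiers and Prompt Length

An example $x_i$ with one-hot label $y_i$ is encoded as the token $\xi_i=(x_i,y_i)\in\mathbb R^{d+K}$. The query is encoded as $(x,0)$. A linear self-attention layer updates all tokens simultaneously by

$$\xi\longmapsto \xi+\frac1n\sum_{i=1}^nW^V\xi_i\,\xi_i^\top W^{KQ}\xi .$$

The predicted class is the largest label coordinate of the final query token. The *one-layer model* of Yoon and Yun has scores $(S_k/n)\,\bar x_k^\top Wx$, where $W$ is independent of the test task.

Call a classifier *classwise* if it maximizes a score whose $k$-th entry depends only on the query and the examples of class $k$, with ties broken in a fixed order. The one-layer model is classwise. So is its softmax version with the same label readout, because the common denominator does not affect the prediction.

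Let $n_{\rm opt}$ be the smallest length for which some allocation and some classifier have error at most $1/10$ when $k^\star$ is uniform. The classifier may know $\Lambda$ and use unlimited computation. Define $n_{\rm bal}$ by also requiring $S_1=\dots=S_K$. Define $n_{\rm cw}$ by allowing every allocation but only classwise classifiers.

All our upper bounds achieve error at most $1/K$ for *each* $k^\star$. The gains from imbalance therefore do not come from neglecting rare classes.

### 2.3 Assumptions

**Assumption 2.2.** The number of classes $K$ exceeds an absolute constant, and $d\ge2K$.

This assumption is in force throughout. Conditions on $\Lambda$ are stated where they are needed.

## 3 Main Results

### 3.1 Lower Bounds for Every Label Allocation

**Theorem 3.1.** *For every spectrum,*

$$n_{\rm opt}\gtrsim K+qDL+\min\Big\{KDL,\ r\sqrt{KD}\,\min\{1,\sqrt L/R\}\Big\},$$

$$n_{\rm bal}\gtrsim K+qDL+\min\Big\{KDL,\ r\sqrt{KD}\Big\}.$$

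*If $q\ge32$, then also $n_{\rm cw}\gtrsim KD\log q$.*

The last bound shows that the length $\tilde O(KD)$ in Corollary 3.2 of Yoon and Yun is optimal for the one-layer model, up to logarithms. No training procedure for $W$ and no allocation can improve it further. The first two bounds leave room for other classifiers, and more room when the prompt is imbalanced.

### 3.2 Two Layers Can Exploit Label Imbalance

**Theorem 3.2.** *There are absolute constants $c,C$ such that each of the following classifiers has error at most $1/K$ for every $k^\star$.*

*(a) Suppose $r\ge CL$ and $R^2\ge CL$. Give each class $\lceil CDL\rceil$ examples, and use the one-layer model with $W=I_d$.*

*(b) Suppose $q\le cK$ and $DL\ge1$, and put $\rho=\min\{1,R^2/q\}$. Let $h,s$ be positive integers with*

$$\frac{CL}\rho\le h\le\frac{cr^2}q,\qquad s\ge\frac{CL}{h\rho^2}.$$

*Give $m=\lceil\rho qD\rceil$ examples to each of $h$ landmark classes and $s$ examples to every other class. Use the two-layer, single-head linear transformer of Appendix C.*

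Part (a) is the usual centroid rule, included as a baseline. In part (b), the first layer records the inner products of every token with the landmark averages. The second layer compares the query with the rare examples through these $h$ numbers. If $R^2\ge q$ and $r^2/q$ exceeds a large multiple of $L$, one can take $h=O(\log K)$ and $s=1$.

### 3.3 The Price of Balance

**Theorem 3.3.** *There is an absolute constant $C$ such that the following hold.*

*(a) For every flat spectrum with $r\ge CL$ and $R^2\ge CL$,*

$$n_{\rm opt}\asymp K+rDL+\min\Big\{KDL,\ \frac{\sqrt L}{R}\,r\sqrt{KD}\Big\},$$

$$n_{\rm bal}\asymp K+rDL+\min\Big\{KDL,\ r\sqrt{KD}\Big\}.$$

*(b) For every spectrum with $r^2/q\ge CL$ and $R^2\ge q$, we have $n_{\rm opt}\asymp K+qDL$.*

*In both cases, a linear transformer with at most two layers attains $n_{\rm opt}$ up to a constant factor.*

**Corollary 3.4.** *Over all dimensions $d\ge2K$ and all spectra covered by Theorem 3.3(a),*

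$$\sup\frac{n_{\rm bal}}{n_{\rm opt}}\asymp\Big(\frac K{\log K}\Big)^{1/3}.$$

*This order is attained at $r=\lceil(K^2L)^{1/3}\rceil$, $R^2=r$ and $d=\lceil Kr/L\rceil$.*

In this example, $O(\log K)$ landmark classes receive about $K/\log K$ examples each, and every other class receives one. The shortest successful lengths have the following orders.

| Classifier | Balanced prompt | Best allocation |
|---|---|---|
| One-layer model, best $W$ | $K(K/L)^{1/3}$ | $K(K/L)^{1/3}$ |
| Two-layer linear transformer | $K(K/L)^{1/3}$ | $K$ |
| Any classifier | $K(K/L)^{1/3}$ | $K$ |

Neither a stronger classifier nor a better allocation improves the order on its own. Together they reduce the prompt to a constant number of examples per class on average.

## 4 Proof Sketch

**Lower bounds.** Let $\Delta_k$ be the expected relative entropy between the predictive law of a new class-$k$ example and pure noise. At least half the classes are *light*, meaning that $S_k\le2n/K$. By Fano's inequality, success requires $\Delta_k\gtrsim L$ on average over them. Revealing $U$ and applying the Gaussian log-Sobolev inequality gives

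$$\Delta_k\lesssim\frac{S_k+n/q}{D}.$$

This yields the term $qDL$ and the classwise bound.

The remaining term reflects the difficulty of estimating $U$. A second-moment calculation on the whole prompt would be dominated by the heavy classes. We therefore condition on their examples. The posterior remains invariant under rotations of the light rows of $M$. Averaging over these rotations, and then changing measure back to the prior, gives

$$\text{average of }\Delta_k\text{ over light classes}\ \lesssim\ \frac n{KD}\Big(1+\frac{n_HR^2}{r^2}\Big)\qquad\text{when }n\le cr\sqrt{KD}.$$

Here $n_H$ counts the heavy examples, and the prior is restricted to an event of probability at least $9/10$. The last term bounds what imbalance can contribute. It vanishes for balanced prompts.

**Upper bound.** A direct comparison of the query with a rare example accumulates noise from all $d$ coordinates. The normalized average of $m$ landmark examples gives a direction along which the other centers have variance of order $\rho$, while the noise has variance at most one. Order $L/\rho$ such directions separate all $K$ centers. Comparisons along $h$ landmark directions accumulate noise from only $h$ coordinates.

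## 5 Discussion

**The earlier lower bound.** Proposition A.2 of Yoon and Yun states that constant error requires $\Omega(D)$ examples per class. Theorem 3.1 proves this when $q\asymp K$, and for classwise rules when $q\ge32$. As a statement about all spectra and classifiers, it is false. For a flat spectrum with $r=\lceil K^{2/3}\rceil$, $R^2=K$ and $d=K^3$, we have $D=K$. Yet Theorem 3.3 gives a balanced prompt with $O(K^{2/3}\log K)$ examples per class. The two-class argument omits the information carried by the other classes.

**Anisotropy can help.** In the range of Theorem 3.3(b), at fixed $K$, $d$ and $R$, the optimal length grows linearly with $q$ once it exceeds order $K$. Isotropic spectra then require the longest prompts, up to constants.

**Zipf allocations are always nearly optimal.** By exchangeability, an optimal allocation can be sorted in decreasing order, and it then satisfies $S_k\le n_{\rm opt}/k$. Extra examples can be ignored. Hence, for every spectrum, the allocation $S_k=\lceil n_{\rm opt}/k\rceil$ succeeds with length $O(n_{\rm opt}\log K)$.

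## 6 Conclusion and Future Directions

For flat spectra with rank and signal strength above $C\log K$, we determined the optimal prompt length up to constants and showed that equal label counts can cost a factor of order $(K/\log K)^{1/3}$. Two linear attention layers suffice to recover this factor.

Our transformer is constructed, and we do not show that gradient descent finds it. Our allocations are fixed before the examples are drawn. Adaptive allocations, and matching bounds for non-flat spectra with weak signal, remain open.

## A Concentration Bounds

We use three standard facts.

**(F1)** There is an absolute constant $c_0$ such that, for $O$ Haar on $\mathbb O(p)$ with $p\ge3$ and any fixed matrix $B$,
$$\mathbb E e^{\langle B,O\rangle}\le e^{c_0\|B\|_F^2/p}.$$
Indeed, on each determinant component, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cpt^2}$ [Meckes, 2019, Theorem 5.17], and $O$ has mean zero on each component.

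**(F2)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix are $\sqrt b\pm(\sqrt a+t)$ with probability at least $1-2e^{-t^2/2}$ [Vershynin, 2012, Corollary 5.35].

**(F3)** Let $z,z'$ be independent standard Gaussian vectors. Each of $|z^\top Bz-\operatorname{Tr}B|$ and $|z^\top Bz'|$ is at most $C(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$ [Vershynin, 2018, Theorem 6.2.1].

Fix $\eta=1/100$. Call an event *likely* if it fails with probability $O(K^{-5})$. Each upper bound below intersects $O(K^2)$ likely events, so its total failure probability is less than $1/K$.

**Lemma A.1.** *Let $B=OB_0O^\top$, where $B_0\succeq0$ is fixed and $O$ is Haar on $\mathbb O(p)$. Let $J\subseteq[p]$ be fixed. If $\operatorname{Tr}B\ge C(|J|+L)\|B\|$, then it is likely that*

$$\Big\|B_{JJ}-\frac{\operatorname{Tr}B}pI\Big\|\le\eta\,\frac{\operatorname{Tr}B}p .$$

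*Proof.* For a fixed unit vector $v$, the variable $v^\top Bv$ has the law of $z^\top B_0z/\|z\|^2$. Apply (F3) to the numerator and denominator, using $\|B\|_F^2\le\|B\|\operatorname{Tr}B$ and $p\ge\operatorname{Tr}B/\|B\|$. This gives $v^\top Bv=(1\pm\eta/2)\operatorname{Tr}B/p$, except with probability $4e^{-c\operatorname{Tr}B/\|B\|}$. Take a union bound over a $1/4$-net of the unit sphere of $\mathbb R^J$ with at most $9^{|J|}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. ∎

**Lemma A.2.** *Let $\Phi,\Phi'$ be fixed matrices with the same number of rows, at most $h$, and with norms at most one. Let $\|a\|^2,\|b\|^2\le4\gamma$ and $s\ge1$. Suppose that, for a sufficiently large absolute constant $C_0$,*

$$\gamma\ge C_0L,\qquad s\gamma^2\ge C_0hL. \tag{1}$$

*Then it is likely that $|\langle a+\Phi z/\sqrt s,\ b+\Phi'z'\rangle-\langle a,b\rangle|\le\gamma/12$.*

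*Proof.* The two linear terms are Gaussian with variance at most $4\gamma$. Apply (F3) to the bilinear term, with $\|\Phi^\top\Phi'\|_F\le\sqrt h$. The total is likely at most $C(\sqrt{\gamma L}+\sqrt{hL/s}+L)$. ∎

Say that $\Phi\in\mathbb R^{h\times d}$ is *$\gamma$-separating on $T\subseteq[K]$* if $\|\Phi\|\le1$ and

$$\langle\Phi\mu_j,\Phi\mu_k\rangle=\gamma(\delta_{jk}\pm1/4)\qquad(j,k\in T).$$

Suppose also that (1) holds and $k^\star\in T$. Let each $\bar x_j$ average $s$ examples, and let their noise and the query noise be independent of $(M,\Phi)$. Lemma A.2 then gives, on an intersection of likely events,

$$\langle\Phi\bar x_j,\Phi x\rangle=\gamma(\delta_{jk^\star}\pm1/3)\qquad(j\in T). \tag{2}$$

## B Proof of Theorem 3.1

Write $Y$ for the prompt and $\mathsf N$ for a standard Gaussian law of the appropriate dimension. For any prior on $M$, define

$$\Delta_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mu_k+z\mid Y)\,\big\|\,\mathsf N\big),$$

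where $z$ is fresh noise. By convexity of relative entropy, conditioning on more information about $M$ can only increase $\Delta_k$.

Let $k^\star$ be uniform on a set $T$. It is independent of $Y$, so

$$I(k^\star;x,Y)=I(k^\star;x\mid Y)\le\frac1{|T|}\sum_{k\in T}\Delta_k.$$

Fano's inequality bounds the error below by $1-(I+\log2)/\log|T|$. Consequently, for $|T|\ge16$,

$$\frac1{|T|}\sum_{k\in T}\Delta_k\le\frac14\log|T|\quad\Longrightarrow\quad\text{every classifier has average error at least }\tfrac12\text{ on }T. \tag{3}$$

### B.1 Information When the Gram Matrix Is Revealed

**Lemma B.1.** *For every allocation, with zero counts allowed,*

$$\Delta_k\le\frac{6(S_k+1)+4n/q}{D}.$$

*Proof.* Reveal $U$. The Gaussian log-Sobolev inequality [Gross, 1975] states that

$$\mathrm{KL}(P\|\mathsf N)\le\tfrac12\mathbb E_P\|\nabla\log(dP/d\mathsf N)\|^2.$$

When $P$ is the law of $x=\mu+z$, this gradient is $\mathbb E[\mu\mid x]$. Hence, with $x=\mu_k+z$,

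$$\Delta_k\le\tfrac12\,\mathbb E\big\|\mathbb E[\mu_k\mid Y,x,U]\big\|^2. \tag{4}$$

Fix $U$. The pair $(Y,x)$ is a prompt with counts $S_j'=S_j+\delta_{jk}$. With $\Sigma=\mathrm{diag}(S'_j)$, observing it is equivalent, for inference on $V$, to observing $\Sigma^{1/2}U\Lambda V^\top+Z$ with $Z$ standard Gaussian.

Take a singular value decomposition $\Sigma^{1/2}U\Lambda=Q_1\mathrm{diag}(\sqrt{t_i})Q_2^\top$. After multiplication by $Q_1^\top$, we observe

$$w_i=\sqrt{t_i}\,v_i+z_i\qquad(i\le K),$$

where the vectors $v_i=VQ_2e_i$ form a uniform orthonormal frame. Moreover, $\mu_k=\sum_ib_iv_i$ with $b=Q_2^\top\Lambda U^\top e_k$, and

$$\sum_it_ib_i^2=\|\Sigma^{1/2}Ae_k\|^2=\sum_jS_j'A_{jk}^2. \tag{5}$$

Put $\bar v_i=\mathbb E[v_i\mid w_1,\dots,w_K]$. Changing the sign of $(v_i,z_i)$ preserves the joint law, negates $\bar v_i$, and fixes every other $\bar v_j$. Thus $\mathbb E\langle\bar v_i,\bar v_j\rangle=0$ for $i\ne j$.

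To bound $\mathbb E\|\bar v_i\|^2$ from above, reveal all $v_j$ with $j\ne i$. Then $v_i$ is uniform on the unit sphere of a subspace of dimension $p=d-K+1\ge d/2$. Let $\Pi$ project onto this subspace. The posterior density of $v_i$ is proportional to $\exp(\sqrt{t_i}\langle v,\Pi w_i\rangle)$.

A coordinate $u$ of a uniform unit vector in $\mathbb R^p$ satisfies $\mathbb Eu^{2j+2}=\frac{2j+1}{p+2j}\mathbb Eu^{2j}$. Comparing power series gives $\mathbb E[ue^{au}]\le(a/p)\mathbb Ee^{au}$ for $a\ge0$. The posterior mean therefore has norm at most $\sqrt{t_i}\|\Pi w_i\|/p$. Since $\mathbb E\|\Pi w_i\|^2=t_i+p$,

$$\mathbb E\|\bar v_i\|^2\le\min\Big\{1,\frac{t_i(t_i+p)}{p^2}\Big\}\le\frac{2t_i}p\le\frac{4t_i}d.$$

Combining this with (4) and (5), and averaging over $U$, gives

$$\Delta_k\le\frac2d\sum_jS_j'\,\mathbb EA_{jk}^2.$$

Since $\mathbb EU_{ki}^2U_{kl}^2\le3/K^2$, we have $\mathbb EA_{kk}^2\le3R^4$. Also $\sum_j\mathbb EA_{jk}^2=\operatorname{Tr}(A^2)/K=KR^4/q$. Exchangeability gives $\mathbb EA_{jk}^2\le2R^4/q$ for $j\ne k$, which completes the proof. ∎

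### B.2 Information Below the Subspace Recovery Threshold

**Lemma B.2.** *Let $|T|\ge K/2$, and suppose $S_k\le s$ on $T$ for a positive integer $s$. Put $H=[K]\setminus T$ and $n_H=\sum_{k\in H}S_k$. Let $\pi$ be the law of $M$ conditioned on*

$$\mathcal E=\Big\{\sum_{k\in H}S_k\|\mu_k\|^2\le10n_HR^2\Big\}.$$

*If $s^2K\le cr^2D$, then under the prior $\pi$,*

$$\frac1{|T|}\sum_{k\in T}\Delta_k\le C\,\frac sD\Big(1+\frac{n_HR^2}{r^2}\Big).$$

*Proof.* **Step 1: from one query to many examples.** Let $Y_H$ be the examples of the classes in $H$. Let $Y_T$ consist of $2s$ examples of every class in $T$, and set

$$F=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_T\mid Y_H)\,\|\,\mathsf N\big).$$

Expand $F$ by the chain rule, revealing $s$ examples of each class first. All terms are nonnegative. Each of the remaining $s$ terms for class $k$ conditions on at least as many examples of every class as the original prompt contains. Each is therefore at least $\Delta_k$, and

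$$s\sum_{k\in T}\Delta_k\le F. \tag{6}$$

**Step 2: rotating the light rows.** Let $\mathbb E_{\rm post}$ average over two independent draws $M,M'$ from the posterior given $Y_H$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and the Gaussian moment generating function give

$$F\le\mathbb E\log\mathbb E_{\rm post}\exp\big(2s\langle M_T,M_T'\rangle\big).$$

Both $\pi$ and the likelihood of $Y_H$ are invariant under $M_T\mapsto OM_T$ for $O\in\mathbb O(|T|)$, so the posterior is too. Average over a Haar $O$ and apply (F1). With $\Xi=\|M'M^\top\|_F^2\ge\|M'_TM_T^\top\|_F^2$, this gives

$$F\le\mathbb E\log\mathbb E_{\rm post}\exp(8c_0s^2\,\Xi/K). \tag{7}$$

**Step 3: an exponential moment under the prior.** Put

$$\tau=\frac d{4c_0\lambda_1^4}=\frac{r^2D}{4c_0K^2}.$$

The variable $\Xi=\|\Lambda V'^\top V\Lambda\|_F^2$ depends only on $V,V'$, whereas $\mathcal E$ depends only on $U$. Conditioning on $\mathcal E$ thus leaves its law unchanged. Let $G$ be an independent standard Gaussian $K\times K$ matrix. Applying (F1) to $V$,

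$$\begin{aligned}
\mathbb E_{\pi\otimes\pi}e^{\tau\Xi/2}
&=\mathbb E\exp\big(\sqrt\tau\,\langle V'\Lambda G\Lambda,V\rangle\big)
\le\mathbb E\exp\big(c_0\tau\|\Lambda G\Lambda\|_F^2/d\big)\\
&=\prod_{i,j}\Big(1-\frac{\lambda_i^2\lambda_j^2}{2\lambda_1^4}\Big)^{-1/2}\le e^{r^2/2}.
\end{aligned} \tag{8}$$

The last step uses $(1-y/2)^{-1/2}\le e^{y/2}$ on $[0,1]$.

**Step 4: changing measure.** The exponent in (7) equals $\varepsilon\tau\Xi/4$, where

$$\varepsilon=128c_0^2\,\frac{s^2K}{r^2D}\le1.$$

Let $\ell$ be the posterior density with respect to $\pi$. Jensen's inequality, Cauchy–Schwarz and (8) give

$$\mathbb E_{\rm post}e^{\varepsilon\tau\Xi/4}\le\Big(\mathbb E_{\pi\otimes\pi}\,\ell(M)\ell(M')e^{\tau\Xi/4}\Big)^\varepsilon\le\Big(e^{r^2/4}\,\mathbb E_\pi\ell^2\Big)^\varepsilon. \tag{9}$$

Write $Y_H=a(M^*)+Z$, where $M^*\sim\pi$ is the true matrix and $a(M)$ stacks the means of the examples in $H$. On the support of $\pi$, we have $\|a(M)\|^2\le N:=10n_HR^2$. Now $\ell=f/\mathbb E_\pi f$, where

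$$f(M)=\exp\big(\langle a(M),Y_H\rangle-\|a(M)\|^2/2\big).$$

The quantity $\mathbb E\log\mathbb E_\pi f$ equals $\mathrm{KL}(\mathrm{Law}(Y_H)\|\mathsf N)$ and is nonnegative. Since $2\langle a,a^*\rangle-\|a\|^2\le\|a^*\|^2$, we also have $f(M)^2\le\exp(N+2\langle a(M),Z\rangle)$. Jensen's inequality in $Z$ yields

$$\mathbb E\log\mathbb E_\pi\ell^2\le\mathbb E\log\mathbb E_\pi f^2\le3N.$$

Together with (7) and (9), this gives $F\le\varepsilon(r^2/4+30n_HR^2)$. Divide by $s|T|\ge sK/2$ and use (6). ∎

### B.3 Completing the Proof

Every allocation has $n\ge K$. Put $s=\lfloor2n/K\rfloor\ge2$ and $T=\{k:S_k\le s\}$. Then $|T|\ge K/2$.

*The term $qDL$.* Lemma B.1 and $q\le K$ give $\Delta_k\le22n/(qD)$ on $T$. If $n\le cqDL$, then (3) shows that the overall error is at least $1/4$.

*Arbitrary allocations.* Suppose

$$n\le c\min\{KDL,\ r\sqrt{KD},\ r\sqrt{KDL}/R\}.$$

For small enough $c$, Lemma B.2 applies and bounds the average of $\Delta_k$ over $T$ by

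$$C\Big(\frac n{KD}+\frac{n^2R^2}{KDr^2}\Big)\le\frac14\log|T|.$$

By (3), the overall error under $\pi$ is at least $1/4$. Markov's inequality gives $\mathbb P(\mathcal E)\ge9/10$. The error under the original prior is therefore at least $9/40>1/10$.

*Balanced allocations.* Here $T=[K]$ and $n_H=0$. The same argument needs only $n\le c\min\{KDL,r\sqrt{KD}\}$.

A maximum of three terms is at least a third of their sum, so the first two bounds follow.

*Classwise classifiers.* Let $T'\subseteq T$ have $\lfloor q/2\rfloor\ge16$ elements. If the classifier is correct on a query from $T'$, then so is the rule that maximizes its scores over $T'$ alone. That rule sees only the examples of $T'$, of which there are at most $qs/2$. For this smaller prompt, Lemma B.1 gives $\Delta_k\le11s/D\le22n/(KD)$.

If $n\le cKD\log q$, then (3) shows that the average error on $T'$ is at least $1/2$. Averaging over all choices of $T'$ gives the same bound on $T$. The overall error is thus at least $1/4$. ∎

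## C Proof of Theorem 3.2

For part (a), apply Lemma A.1 to $A$ and every two-element set $J$. Since $\operatorname{Tr}A/\|A\|=r$, the matrix $I_d$ is $R^2$-separating on $[K]$. Condition (1) holds with $h=d$ and $s=\lceil CDL\rceil$, so (2) proves the claim.

For part (b), let $H=[h]$ be the landmarks and $T=[K]\setminus H$. We choose $c$ sufficiently small and $C$ sufficiently large.

**Step 1: parameters.** We have $L\le h\le cq\le c^2K$. The condition $DL\ge1$ gives $qD\ge1$ and $d/R^2\ge\sqrt{d/L}\ge1/c$ for large $K$. Since $\rho qD=\min\{qD,d/R^2\}$, it follows that

$$\rho qD\le m\le2\rho qD,\qquad q/c\le mR^2\le2d. \tag{10}$$

Define

$$\Phi=\frac{\sqrt m}{5\sqrt d}\,(\bar x_j^\top)_{j\in H}=\frac{\sqrt m\,M_H+Z}{5\sqrt d},\qquad \kappa^2=\frac m{25qD},\qquad\gamma=h\kappa^2,$$

where $Z$ is a standard Gaussian $h\times d$ matrix. Then $\rho/25\le\kappa^2\le1$, and the hypotheses on $h$ and $s$ imply (1). Write

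$$\Phi\mu_k=g_k+\zeta_k,\qquad g_k=\frac{\kappa\sqrt q}{R^2}A_{Hk},\qquad\zeta_k=\frac{Z\mu_k}{5\sqrt d}.$$

All estimates below hold on intersections of likely events.

**Step 2: the landmarks separate the other classes.** The ratios of trace to norm for $A$ and $A^2$ are $r$ and $r^2/q$. Both are at least $h/c$. Lemma A.1 gives, for $J=H$ and for every singleton $J$,

$$\|A_{JJ}-R^2I\|\le\eta R^2,\qquad\Big\|(A^2)_{JJ}-\frac{KR^4}qI\Big\|\le\eta\frac{KR^4}q. \tag{11}$$

By (10), (11) and (F2), $\|\sqrt mM_H+Z\|\le2\sqrt d+3\sqrt d$. Thus $\|\Phi\|\le1$. Since $h\ge CL$, (F3) gives $\|Z\mu_k\|^2\le4hR^2$ for all $k$. By (10),

$$\|\zeta_k\|^2\le\frac{4\gamma q}{mR^2}\le\eta^2\gamma. \tag{12}$$

Consider $\Gamma=A_{HT}A_{TH}=(A^2)_{HH}-(A_{HH})^2$. By (11) and $q\le cK$, its eigenvalues are $(1\pm2\eta)KR^4/q$.

The matrix $B=A_{TH}A_{HT}$ has the same nonzero eigenvalues. Conjugating $A$ by $I_H\oplus O$ preserves its law, fixes $\Gamma$, and replaces $B$ by $OBO^\top$. We may therefore apply Lemma A.1 to $B$ conditionally on $\Gamma$. When the eigenvalues of $\Gamma$ lie in the stated range, $\operatorname{Tr}B/\|B\|\ge h/2$. Taking two-element sets and using $|T|\ge(1-\eta)K$, we obtain

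$$\langle g_j,g_k\rangle=\frac{\kappa^2q}{R^4}\cdot\frac{\operatorname{Tr}\Gamma}{|T|}(\delta_{jk}\pm\eta)=\gamma(\delta_{jk}\pm6\eta)\qquad(j,k\in T).$$

With (12), this shows that $\Phi$ is $\gamma$-separating on $T$.

**Step 3: individual coordinates.** For each $k$, the vector $(A_{jk})_{j\ne k}$ has a rotation-invariant law in $\mathbb R^{K-1}$. By (11), its squared norm is at most $(1+\eta)KR^4/q$. Represent its direction as a normalized Gaussian vector. Then (F3) gives

$$|(g_k)_j|\lesssim\sqrt L\quad(j\in H\setminus\{k\}),\qquad\sum_{j\in H\setminus\{k\}}(g_k)_j^2\le2\gamma. \tag{13}$$

Given $M$, each coordinate of $\zeta_k$ is Gaussian with variance at most one. Given $\Phi$, the same holds for $\Phi z$ when $z$ is fresh noise. Hence there is $b=C_1\sqrt L$, with $C_1$ independent of the choice of $c$ and $C$, such that

$$|(\Phi\bar x_j)_i|\le b\quad(j\in T,\ i\in H),\qquad|(\Phi x)_i|\le b\quad(i\in H\setminus\{k^\star\}), \tag{14}$$

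and such that $(\Phi x)_{k^\star}\ge(1-\eta)\kappa\sqrt q-b$ when $k^\star\in H$. For large $C$ we have $\sqrt\gamma\ge25b$. Since $\kappa^2q\ge\gamma/c$, it follows that

$$(\Phi x)_{k^\star}\ge\sqrt\gamma\qquad\text{if }k^\star\in H. \tag{15}$$

**Step 4: the scores.** Put $\beta=\gamma/(2b)$, and give class $j$ the score

$$\begin{cases}\beta(\Phi x)_j,&j\in H,\\ \langle\Phi\bar x_j,\Phi x\rangle,&j\in T.\end{cases} \tag{16}$$

By (14), every incorrect landmark scores at most $\gamma/2$.

If $k^\star\in T$, then (2) shows that the true class scores at least $2\gamma/3$ and the other classes in $T$ score at most $\gamma/3$. The prediction is correct.

If $k^\star\in H$, put $w=(\Phi x)_{k^\star}$. For $j\in T$, coordinate $k^\star$ contributes at most $bw$ to the score of $j$. After this coordinate is deleted, both $\Phi\mu_j$ and $\Phi\mu_{k^\star}$ have squared norm at most $4\gamma$, by Step 2, (12) and (13). Cauchy–Schwarz and Lemma A.2 bound the contribution of the other coordinates by $5\gamma$. Finally, $\sqrt\gamma\ge25b$ and (15) give $bw\le\beta w/2$ and $5\gamma<\beta w/2$. The true score $\beta w$ is therefore the largest.

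**Step 5: the transformer.** Let $P_H,P_T$ be the coordinate projections in label space. Take

$$W_1^{KQ}=\begin{bmatrix}I_d&0\\0&0\end{bmatrix},\qquad W_1^V=\frac{n\beta}{5\sqrt{md}}\begin{bmatrix}0&0\\0&P_H\end{bmatrix},$$

$$W_2^{KQ}=\begin{bmatrix}0&0\\0&P_H\end{bmatrix},\qquad W_2^V=\frac n{s\beta^2}\begin{bmatrix}0&0\\0&P_T\end{bmatrix}.$$

The first layer adds $\beta\Phi x'$ to the $H$-coordinates of the label of every token with input $x'$, and changes nothing else. In the second layer, only examples of classes in $T$ have nonzero value vectors. This layer adds $\langle\Phi\bar x_j,\Phi x\rangle$ to label coordinate $j\in T$ of the query. The final label block of the query is exactly (16). ∎

## D Proofs of Theorem 3.3 and Corollary 3.4

The lower bounds in Theorem 3.3 follow from Theorem 3.1. Theorem 3.2(a) gives a balanced prompt of length $O(K+KDL)$. It remains to prove the other upper bounds.

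### D.1 Optimal Allocations

If $q>cK$ or $DL<1$, then $K+KDL\lesssim K+qDL$, and we are done. Otherwise we use Theorem 3.2(b). In this subsection $c,C$ denote its constants, and the constant in Theorem 3.3 is taken much larger than $C/c$ and $1/c^2$.

If $R^2\ge q$, then $\rho=1$. Take $h=\lceil CL\rceil$ and $s=1$. By (10), the length is $O(K+qDL)$. This proves part (b), and the bound on $n_{\rm opt}$ in part (a) when $R^2\ge r$.

Now let the spectrum be flat with $R^2<r$, so that $\rho=R^2/r$. Take

$$h=\Big\lceil\frac1\rho\max\Big\{CL,\sqrt{\frac{KL}{DR^2}}\Big\}\Big\rceil,\qquad s=\Big\lceil\frac{CL}{h\rho^2}\Big\rceil .$$

Since $K\le d$, we have $\sqrt{KL/(DR^2)}\le R\sqrt L$. Hence $h\le2r\max\{CL/R^2,\sqrt L/R\}\le cr$, and Theorem 3.2(b) applies. The length is at most

$$hm+Ks\le2h\rho rD+K+\frac{CKL}{h\rho^2}\lesssim K+rDL+\frac{r\sqrt{KDL}}R.$$

The shorter of this prompt and the prompt of Theorem 3.2(a) gives the claimed bound.

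### D.2 Balanced Allocations

Write $M=\lambda U_rV_r^\top$, where $U_r,V_r$ are the first $r$ columns of $U,V$ and $\lambda^2=KR^2/r$. Use three independent batches, each with

$$s=\big\lceil C(rDL+r\sqrt{KD})/K\big\rceil$$

examples per class. Put $\sigma^2=s\lambda^2$, so that $\sigma^2\ge C\sqrt{Kd}\ge CK$. Multiplied by $\sqrt s$, the class averages of the first two batches form matrices

$$Y=\sigma U_rV_r^\top+Z,\qquad Y'=\sigma U_rV_r^\top+Z'.$$

By (F2), applied to $Z$ and $ZV_r$, it is likely that

$$\|YY^\top-dI-\sigma^2U_rU_r^\top\|\le8\sqrt{Kd}+6\sigma\sqrt K\le\eta\sigma^2.$$

Let $\hat U$ contain the top $r$ eigenvectors of $YY^\top$. By Weyl's inequality, every unit vector $v$ in their span has $\|U_r^\top v\|^2\ge1-2\eta$. The singular values of the square matrix $\hat U^\top U_r$ thus lie in $[1-2\eta,1]$.

Set $\Psi=\hat U^\top Y'$. The matrix $\hat U^\top Z'$ is standard Gaussian and independent of $(M,Y)$. By (F2), it is likely that $\|\hat U^\top Z'V_r\|\le3\sqrt K\le\eta\sigma$ and $\|\Psi\|\le\nu:=\sigma+3\sqrt d$. The singular values of $\Psi V_r/\sigma$ are then $1\pm3\eta$.

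The centers lie in the range of $V_r$, and Lemma A.1 gives $A_{jk}=R^2(\delta_{jk}\pm\eta)$. Therefore $\Phi=\Psi/\nu$ is $\gamma$-separating on $[K]$, with

$$\gamma=\frac{\sigma^2R^2}{\nu^2}\ge\frac1{16}\min\Big\{R^2,\frac{sK}{rD}\Big\}.$$

Both entries of the minimum are at least a large multiple of $L$. Moreover,

$$sR^4\ge\frac{CrLd}K\ge CrL,\qquad s\Big(\frac{sK}{rD}\Big)^2=r\cdot\frac{sK}{rD}\cdot\frac{s^2K}{r^2D}\ge C^3rL.$$

Thus (1) holds with $h=r$. By (2), maximizing $\langle\Phi\bar x_j,\Phi x\rangle$ over the averages of the third batch has error at most $1/K$ for every class. The length is $3Ks\lesssim K+rDL+r\sqrt{KD}$. Together with Theorem 3.2(a), this completes the proof of Theorem 3.3. ∎

### D.3 The Largest Ratio

Theorem 3.3(a) gives $n_{\rm opt}\gtrsim K+rDL$ and $n_{\rm bal}\lesssim n_{\rm opt}+\min\{KDL,r\sqrt{KD}\}$. A minimum is at most a weighted geometric mean, so

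$$\min\{KDL,r\sqrt{KD}\}\le(KDL)^{1/3}(r\sqrt{KD})^{2/3}=\Big(\frac KL\Big)^{1/3}K^{1/3}(rDL)^{2/3}\lesssim\Big(\frac KL\Big)^{1/3}n_{\rm opt}.$$

The parameters in Corollary 3.4 satisfy all the hypotheses for large $K$, and give $D\asymp K/(rL)$. Hence

$$rDL\asymp\frac{r\sqrt{KDL}}R\asymp K,\qquad KDL\asymp r\sqrt{KD}\asymp K\Big(\frac KL\Big)^{1/3}.$$

Therefore $n_{\rm opt}\asymp K$ and $n_{\rm bal}\asymp K(K/L)^{1/3}$, which proves the corollary. Since $\log q\asymp L$ in this example, Theorems 3.1 and 3.2 also give the remaining entries of the table in Section 3.3. ∎
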